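# SYMMETRIC SPACES WHICH ADMIT ALMOST KÄHLER STRUCTURES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine all simply connected Riemannian symmetric spaces whose metric is compatible with an almost Kähler structure on some open set, and all those for which the structure can be chosen non-Kähler. The answer is read off from the cascade of restricted roots. The main step is to show that the existence of any local almost Kähler structure forces the existence of a global homogeneous one.

*Mathematics Subject Classification.* 53C15, 53C25, 53C35.

*Key words and phrases.* Almost Kähler structures, symmetric spaces, Gray's identity, Kostant cascade.

## 1. Introduction

An *almost Kähler structure* on a Riemannian manifold $(M,g)$ is an orthogonal almost complex structure $J$ whose 2-form $\Omega=g(J\cdot,\cdot)$ is closed. It is *Kähler* if $J$ is parallel, and *strict* otherwise. Goldberg conjectured that compact Einstein manifolds carry no strict structures ([6]), and Sekigawa proved this for non-negative scalar curvature ([17]). Behind the conjecture lies the question of which metrics admit an almost Kähler structure at all. For Kähler structures the holonomy group decides this, but no comparable test is known for almost Kähler ones, even locally ([1]).

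For symmetric spaces there are results in both directions. Real hyperbolic spaces of dimension $\ge4$ admit no almost Kähler structure, even locally ([3], [14], [16]). There are no strict structures on spaces of compact type (see [2, Remark 2]) or on compact locally symmetric 4-manifolds ([11]). On the other hand, Oguro and Sekigawa found a strict structure on $\mathbb H^3\times\mathbb R$ ([15]). Oguro extended it to $\mathbb H^3\times\mathbb R^{2n-3}$, and excluded $\mathbb H^m\times\mathbb R^{2n-m}$, $m>3$, for structures depending only on the Euclidean variables ([13]). Apostolov, Drăghici and Moroianu found strict structures on certain Hermitian symmetric spaces of higher rank ([2]). Earlier Einstein examples on solvable groups are due to Alekseevskii ([4, 14.100]).

We decide the existence question for every symmetric space. Throughout,
$$M=M_-\times\mathbb R^k\times M_+$$
is a simply connected Riemannian symmetric space of dimension $2n$, with $M_-$ of non-compact type and $M_+$ of compact type. The scales of the factors are arbitrary.

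Let $r$ be the rank of $M_-$ and $\Delta$ its restricted root system, with a choice of positive roots. Lengths of roots are measured by $g$. Put $\Delta_1=\Delta$. As long as $\Delta_j\neq\emptyset$, let $\beta_j$ be the highest root of an irreducible component of $\Delta_j$, and put $\Delta_{j+1}=\Delta_j\cap\beta_j^\perp$. The roots $\beta_1,\dots,\beta_s$ so obtained form Kostant's *cascade* ([10]). Let $m_j$ be the multiplicity of $\beta_j$, let $S_j$ be the round sphere of dimension $m_j-1$ and radius $1/|\beta_j|$, and put
$$d=r-s-\#\{j\mid m_j=2\}.$$

**Theorem 1.** *The following are equivalent.*

(a) *Some non-empty open subset of $M$ admits an almost Kähler structure.*

(b) *$M$ admits an almost Kähler structure invariant under a transitive group of isometries.*

(c) *$k+d\ge0$, and $M_+$ is the Riemannian product of the spheres $S_j$ with $m_j\ge3$ and a Hermitian symmetric space (possibly a point).*

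**Theorem 2.** *Suppose that $M$ satisfies these conditions. If every irreducible factor of $M_-$ is a complex hyperbolic space $\mathbb{CH}^l$, $l\ge1$, then every almost Kähler structure on an open subset of $M$ is Kähler. Otherwise $M$ admits a strict almost Kähler structure.*

**Corollary.** *An irreducible symmetric space of non-compact type admits an almost Kähler structure, locally or globally, if and only if it is Hermitian or its isometry algebra is one of the following:*

- *$\mathfrak{sl}(l,\mathbb R)$ with $l\equiv1,2\pmod4$;*
- *$\mathfrak{sl}(l,\mathbb C)$ with $l$ odd;*
- *$\mathfrak{so}(p,q)$, $p\le q$, with $p$ even or $q=p+1$;*
- *a non-compact real form of an exceptional algebra, other than $\mathfrak e_{6(-26)}$ and $\mathfrak f_{4(-20)}$.*

In Section 3 we construct explicit structures, which we call *standard*. The main difficulty in Theorem 1 is that (a) assumes no symmetry of $J$ and no completeness. We overcome it with the following rigidity theorem, whose hypothesis concerns a single point.

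**Theorem 3.** *Let $J$ be an almost Kähler structure on a connected open subset of $M$. Suppose that at one point the curvature tensor vanishes on all quadruples of vectors of type $(1,0)$. Then $J$ extends to a standard structure on $M$ which is invariant under a transitive group of isometries.*

Compare [12], where rigidity is obtained for general metrics from a stronger curvature condition imposed at every point.

Our starting point, as in [13] and [16], is Gray's curvature identity ([7]). We read it as an orthogonality relation for an indefinite bi-invariant metric on the isometry group. This bounds all derivatives of $J$ (Section 2) and leads to Theorem 3 (Section 4). It also produces flows along which any local structure degenerates to one satisfying the hypothesis of Theorem 3 (Section 5).

## 2. Preliminaries

Write $M=G/K$, where $G=G_-\times\mathbb R^k\times G_+$ and $G_\pm$ is the identity component of the isometry group of $M_\pm$. Let $o$ be the base point and $\mathfrak g=\mathfrak k+\mathfrak p$ the Cartan decomposition. The metric on $\mathfrak p$ extends to a non-degenerate invariant symmetric bilinear form $B$ on $\mathfrak g$ with $\mathfrak k\perp\mathfrak p$. On the algebra of the $i$-th irreducible factor the Killing form is $c_iB$, where $c_i>0$ for a non-compact factor and $c_i<0$ for a compact one. Thus $B$ is negative definite on $\mathfrak k_-$ and positive definite on $\mathfrak k_+$. We extend $B$ complex bilinearly.

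Let $\mathcal Z$ be the compact complex manifold of $n$-dimensional isotropic subspaces $V\subset\mathfrak p^{\mathbb C}$. Its holomorphic tangent space at $V$ is $\Lambda^2V^*$. Let $W(V)\subset\mathfrak k^{\mathbb C}$ be the span of $[V,V]$. Since $V$ is maximal isotropic,
$$\kappa\in\mathfrak k^{\mathbb C}\text{ preserves }V\iff B(\kappa,W(V))=0.\tag{2.1}$$
We call $V$ *null* if $B$ vanishes on $W(V)$. As $R(Y,Y')=-\operatorname{ad}[Y,Y']$, this is the condition in Theorem 3.

We regard elements of $\mathfrak g^{\mathbb C}$ as left-invariant vector fields on $G$. Those in $\mathfrak p^{\mathbb C}$ are horizontal for the Levi-Civita connection. An orthogonal almost complex structure corresponds, through its $(1,0)$-spaces, to a $K$-equivariant map $F$ from an open subset of $G$ to $\mathcal Z$. The $(1,0)$-part of $dF(X)$ is the 2-form
$$A_X(Y,Y')=B(X\tilde Y,Y')$$
on $V$, where $\tilde Y$ is any extension of $Y$ with values in $F$. Equivariance, and the vanishing of the $(2,1)$- and $(3,0)$-parts of $d\Omega$, give respectively
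$$A_\kappa(Y,Y')=-B(\kappa,[Y,Y']),\qquad A_{\bar Y}=0,\qquad \mathfrak S\,A_Y(Y',Y'')=0.\tag{2.2}$$
Here $\kappa\in\mathfrak k^{\mathbb C}$, $Y,Y',Y''\in V$, and $\mathfrak S$ is the cyclic sum.

A *formal structure* is the infinite jet at $1\in G$ of a map $F$ which satisfies (2.2) to infinite order. Let $\mathcal J$ be the set of formal structures and $\Sigma\subset\mathcal Z$ the set of their values $F(1)$. By left translation, a local almost Kähler structure gives an element of $\mathcal J$ at each point where $F$ is defined.

Fix a coordinate ball $O\subset\mathcal Z$, with holomorphic coordinates $z_a$ and a real analytic frame $e_1,\dots,e_n$ of $V\in O$ such that $B(e_a,\bar e_b)=\delta_{ab}$. Let $\mathcal O$ and $\mathcal A_0$ be the algebras of holomorphic and of complex-valued real analytic functions on $O$. We write $\varphi$ for $\varphi\circ F$. Let $\mathcal A_l$ be the algebra generated by the expressions $X_1\cdots X_i\varphi$ with $i\le l$ and $\varphi\in\mathcal A_0$, and let $\mathcal A=\bigcup\mathcal A_l$. Two expressions are identified if they give the same power series for every formal structure with $F(1)\in O$. So "$u\in\mathcal A_l$" means that $u$ is given by one formula of order $\le l$, valid for all formal structures.

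We put $\varphi(X_1,\dots,X_l)=X_1\cdots X_l\varphi$ and extend this multilinearly to arguments with variable coefficients, which are not differentiated. For $B$-dual bases $X_a$, $X^a$ of $\mathfrak g$ put
$$\operatorname{grad}u=\sum(X_au)X^a,\qquad\{u,u'\}=B(\operatorname{grad}u,\operatorname{grad}u'),\qquad\square=\sum X_aX^a.$$
The pairing $\{\,,\}$ is symmetric. By invariance of $B$, every $X\in\mathfrak g$ commutes with $\square$, and
$$X\{u,u'\}=\{Xu,u'\}+\{u,Xu'\}.\tag{2.3}$$
For $f\in\mathcal O$, (2.2) gives
$$\operatorname{grad}f=w_f+\sum f(e_a)\bar e_a,$$
where $-w_f\in W(V)$ is the image of $df\in\Lambda^2V$ under the Lie bracket. The map $w_f\colon O\to\mathfrak k^{\mathbb C}$ is holomorphic.

**Lemma 1.** *For $f,f'\in\mathcal O$ we have*
$$\{f,f'\}=B(w_f,w_{f'}),\qquad\{f,\bar f'\}=0,\tag{2.4}$$
$$f(e_a,\bar e_b)=0,\qquad f(\bar e_b,e_a)=B(w_f,[\bar e_b,e_a]).\tag{2.5}$$
*Consequently $\{\mathcal A_0,\mathcal A_0\}\subset\mathcal A_0$ and $\square\mathcal A_0\subset\mathcal A_0$.*

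*Proof.* The first identity holds because $\bar V$ is isotropic. Let $E_a$ be the vector field on $G$ with left-invariant components $e_a\circ F$. The fields $\bar E_a$ annihilate $f$, and hence so does $[\bar E_a,\bar E_b]$. By (2.2), the components of this bracket are
$$\bar E_a\bar e_b-\bar E_b\bar e_a+[\bar e_a,\bar e_b]\equiv[\bar e_a,\bar e_b]-\sum_c\overline{A_{e_c}(e_a,e_b)}\,e_c\pmod{\bar V}.$$
The right side is the value of $-\operatorname{grad}\bar f'$ for $df'=e_a\wedge e_b$. The second identity follows by linearity.

Next, (2.2) gives $E_a\bar e_b\in\bar V$. Applying $E_a$ to $f(\bar e_b)=0$ therefore gives $f(e_a,\bar e_b)=0$, and commuting the derivatives completes (2.5). Hence $\square f\in\mathcal A_0$. The last assertions follow by the chain rule. □

The second identity in (2.4) is Gray's identity. In particular,
$$\sum_a|f(e_a)|^2=-B(w_f,\bar w_f).\tag{2.6}$$

For $I=(a_1,\dots,a_l)$ write $e_I=(e_{a_1},\dots,e_{a_l})$ and $f_I=f(e_I)$. For $l\ge1$, let $\mathcal H_l$ be the algebra generated by $\mathcal A_{l-1}$ and the $f_I$ with $f\in\mathcal O$ and $|I|=l$.

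**Lemma 2.** *Let $f,f'\in\mathcal O$ and $l\ge1$.*

(a) *If $Y_1,\dots,Y_l$ have coefficients in $\mathcal A_0$ and one of them takes values in $\mathfrak k^{\mathbb C}+\bar V$, then $f(Y_1,\dots,Y_l)\in\mathcal A_{l-1}$. Hence $\mathcal A_l$ is generated by $\mathcal H_l$ and its conjugate.*

(b) *$\sum_{|I|=l}|f_I|^2\in\mathcal A_{l-1}$.*

(c) *If $|I|=l$, then $\{f',f_I\}\in\mathcal H_l$ and $\{\bar f',f_I\}\in\mathcal A_l$.*

*Proof.* (a) Derivatives commute modulo lower order, so we may assume that the argument in question is $Y_l$. Then $f(Y_l)\in\mathcal A_0$, and we differentiate this $l-1$ times. The second assertion follows by the chain rule.

(b) Put
$$P_l(\varphi,\varphi')=\sum\varphi(X_{a_1},\dots,X_{a_l})\,\varphi'(X^{a_1},\dots,X^{a_l}).$$
Then $P_0=\varphi\varphi'$ and
$$2P_{l+1}(\varphi,\varphi')=\square P_l(\varphi,\varphi')-P_l(\square\varphi,\varphi')-P_l(\varphi,\square\varphi').$$
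So every $P_l$ takes values in $\mathcal A_0$. Compute $P_l(f,\bar f)$ in a basis adapted to $\mathfrak k^{\mathbb C}+V+\bar V$. By (a) and its conjugate, all terms other than the $|f_I|^2$ lie in $\mathcal A_{l-1}$.

(c) By (a), $\mathcal H_l$ contains all derivatives of order $l$ of elements of $\mathcal O$. By the conjugate of (a) and the chain rule, it also contains $\varphi(e_I)$ for $\varphi\in\mathcal A_0$.

Let $Y$ have coefficients in $\mathcal A_0$ and values in $\mathfrak k^{\mathbb C}+\bar V$, and put $\varphi=f(Y)\in\mathcal A_0$. Expanding $\varphi(e_I)$ by the Leibniz rule, we find $f(e_I,Y)\in\mathcal H_l$. Hence $f(Y,e_I)\in\mathcal H_l$. Now $\operatorname{grad}f'$ is a combination of such $Y$ with coefficients in $\mathcal H_1$, and $\{f',\mathcal A_0\}\subset\mathcal A_0$. Therefore $\{f',f_I\}\in\mathcal H_l$.

Finally, differentiate $\{\bar f',f\}=0$ $l$ times by (2.3) and contract with $e_I$. This gives
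$$\{\bar f',f_I\}\equiv-\bar f'(\operatorname{grad}f,e_I)\pmod{\mathcal A_l}.$$
The right side lies in $\mathcal A_l$ by the conjugate of (a). □

By (a), (b) and induction, each derivative of $F$ at $1$ is bounded by a continuous function of $F(1)$. Since $\mathcal Z$ is compact, $\mathcal J$ is compact in the topology of coefficientwise convergence. In particular, *$\Sigma$ is closed*.

## 3. Examples

Let $\mathfrak g_-=\mathfrak k_-+\mathfrak a+\mathfrak n$ be an Iwasawa decomposition, with root spaces $\mathfrak g_\alpha$, Cartan involution $\theta$ and $N=\exp\mathfrak n$. Put
$$Q=(\exp\mathfrak a)\,o\times\mathbb R^k\times M_+\cong\mathfrak a\times\mathbb R^k\times M_+.$$
This is a totally geodesic submanifold of non-negative curvature, and $N\times Q\to M$ is a diffeomorphism. We regard roots as functions on $Q$.

Give $\mathfrak n$ the inner product $\langle U,U'\rangle=-\frac12B(U,\theta U')$. For $U\in\mathfrak g_\alpha\subset\mathfrak n$, let $U^*$ be the Killing field of $U$, and put $\hat U=e^\alpha U^*$ along $Q$. At each point of $Q$, the map $U\mapsto\hat U$ extends to a linear isometry of $\mathfrak n$ onto the normal space.

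Let $\mathfrak n_j$ be the sum of the positive root spaces of $\Delta_j$. Since $\beta_j$ is a highest root, the function $2\langle\alpha,\beta_j\rangle/|\beta_j|^2$ grades this algebra as
$$\mathfrak n_j=\mathfrak n_{j+1}\oplus\mathfrak v_j\oplus\mathfrak g_{\beta_j}$$
in degrees $0,1,2$, and
$$[\mathfrak n_j,\mathfrak g_{\beta_j}]=0,\qquad[\mathfrak v_j,\mathfrak v_j]\subset\mathfrak g_{\beta_j},\qquad[\mathfrak n_{j+1},\mathfrak v_j]\subset\mathfrak v_j.\tag{3.1}$$
We identify $S_j$ with the sphere of radius $1/|\beta_j|$ in $\mathfrak g_{\beta_j}$. It consists of two points if $m_j=1$. The next lemma is the known Heisenberg-type property of these layers (compare [9]).

**Lemma 3.** *For $y\in S_j$, the 2-form $\langle y,[U,U']\rangle$ defines an orthogonal complex structure on $\mathfrak v_j$.*

*Proof.* By invariance of $B$, the corresponding skew operator is $U\mapsto[y,\theta U]$. Since $[y,U]=0$, its square is $U\mapsto[[y,\theta y],U]$. Now $[y,\theta y]$ is $-2|y|^2$ times the vector of $\mathfrak a$ dual to $\beta_j$. It therefore acts on $\mathfrak v_j$ as $-|y|^2|\beta_j|^2=-1$. □

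Given a map $y\colon Q\to\mathfrak n$, let $\vartheta$ be the $N$-invariant 1-form on $M$ which vanishes on $TQ$ and satisfies $\vartheta(\hat U)=\langle y,U\rangle$. Then $\omega=d\vartheta$ restricts to zero on $Q$, and
$$\omega(\hat U,\hat U')=-\langle y,[U,U']\rangle,\qquad\omega(T,\hat U)=\langle Ty-\alpha(T)y,U\rangle\tag{3.2}$$
for $U\in\mathfrak g_\alpha$, $U'\in\mathfrak n$ and $T\in TQ$.

Suppose that $y=\sum y_j$ with $y_j\colon Q\to S_j$, and put
$$\Phi=(\beta_j/|\beta_j|,\,y_j)_{j=1}^s\colon Q\to\prod_j(\mathbb R\times S_j),\qquad\mathfrak z=\bigoplus_j\mathfrak g_{\beta_j}.$$
We identify the tangent space of $\mathbb R\times S_j$ with $\mathfrak g_{\beta_j}$ by the isometry $(a,\eta)\mapsto\eta-a|\beta_j|y_j$. Then the second formula in (3.2) becomes
$$\omega(T,\hat U)=\langle d\Phi(T),U\rangle,\qquad d\Phi(T)\in\mathfrak z.\tag{3.3}$$

**Example.** Suppose that $Q=Q_1\times Q_2$ is a Riemannian product, that $\Phi$ factors through a local isometry $Q_1\to\prod(\mathbb R\times S_j)$, and that $Q_2$ is Kähler with Kähler form $\Omega_2$. On $M=N\times Q_1\times Q_2$ put
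$$\Omega=d\vartheta+\Omega_2.$$
By (3.1)–(3.3), the spaces $\hat{\mathfrak v}_j$, $TQ_1\oplus\hat{\mathfrak z}$ and $TQ_2$ are mutually orthogonal for $\Omega$. By Lemma 3 and (3.3), $\Omega$ defines an orthogonal complex structure on each of them. Since $\Omega$ is closed and $N$-invariant, it is an almost Kähler structure on $M$. We call these structures, and their images under $G$, *standard*.

Such data exist whenever condition (c) of Theorem 1 holds. Since $k+d\ge0$, we can complete the functions $\beta_j/|\beta_j|$ to an orthonormal coordinate system on $\mathfrak a\times\mathbb R^k$ and assign a different new coordinate to each $j$ with $m_j=2$. For such $j$, let $y_j$ wind that coordinate around the circle $S_j$ at unit speed. For $m_j=1$ take $y_j$ constant, and for $m_j\ge3$ let $y_j$ be the projection to the factor $S_j$ of $M_+$.

The remaining factor $Q_2$ is the product of $\mathbb R^{k+d}$ and a Hermitian symmetric space. Its dimension $2n-\sum(2m_j+\dim\mathfrak v_j)$ is even, so it is Kähler.

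For $M_-=\mathbb H^3$ this construction gives the examples of [13] and [15]. For Hermitian $M_-$, the choice of signs of the $y_j$ is in the spirit of the sign changes used in [2].

**Proposition 1.** *An almost Kähler structure on $M$ which is invariant under a connected transitive subgroup $H\subset G$ is standard.*

*Proof.* We first obtain invariance under $N$. Since $G=KH$, the conjugates of $\mathfrak h$ form a compact subset of a Grassmannian. A connected group of real triangular matrices has a fixed point in every non-empty compact invariant subset of real projective space ([19]). After moving $J$ by an element of $G$, we may therefore assume that $\mathfrak a+\mathfrak n$ normalizes $\mathfrak h$.

Let $\mathfrak g_0=\mathfrak m+\mathfrak a+\mathbb R^k+\mathfrak g_+$ be the centralizer of $\mathfrak a$, where $\mathfrak m\subset\mathfrak k_-$, and put $\mathfrak h_0=\mathfrak h\cap\mathfrak g_0$. Projecting $\mathfrak h+\mathfrak k=\mathfrak g$ along the root spaces gives
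$$\mathfrak h_0+\mathfrak m+\mathfrak k_+=\mathfrak g_0.$$
So the connected group $H_0$ of $\mathfrak h_0$ is transitive on $Q$. Moreover $\mathfrak h_0$ contains an element $Z+\kappa$, with $Z$ in the open positive chamber of $\mathfrak a$ and $\kappa\in\mathfrak m+\mathfrak k_+$. This element acts invertibly on $\mathfrak n$, and $[\mathfrak n,\mathfrak h]\subset\mathfrak h$. Hence $\mathfrak n\subset\mathfrak h$.

Next we construct $y$. For $U\in\mathfrak g_\alpha\subset\mathfrak n$, choose a function $x_U$ on $M$ with $dx_U=-\iota_{U^*}\Omega$. On $Q$ we have $|dx_U|=e^{-\alpha}|U|$. So $x_U(\exp(tZ)b)$ has a limit as $t\to\infty$ which does not depend on $b\in Q$. We normalize this limit to be $0$. The function $\Omega(U^*,U'^*)+x_{[U,U']}$ has zero differential and limit $0$, so it vanishes.

Define $y=\sum y_\alpha\colon Q\to\mathfrak n$ by $\langle y,U\rangle=e^\alpha x_U$. Then (3.2) holds for $\omega=\Omega$. The group $H_0$ commutes with $\exp(tZ)$ and so respects the normalization. It follows that
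$$|y_\alpha|=\max_{0\ne U\in\mathfrak g_\alpha}|x_U|/|U^*|$$
is constant on $Q$.

We show by induction on $j$ that $y_j:=y_{\beta_j}$ lies in $S_j$ and that $y$ has no component in $\mathfrak v_j$. Assume this for all smaller indices. By (3.1) and (3.2), $J$ maps $\hat{\mathfrak g}_{\beta_j}$ into $TQ$, and non-degeneracy gives $y_j\ne0$. For $U=y_j$ at a given point we have
$$\Omega(T,\hat U)=-\beta_j(T)|y_j|^2.$$
Since $J$ is an isometry, $|y_j|=1/|\beta_j|$.

By Lemma 3, the compression of $J$ to $\hat{\mathfrak v}_j$ is an isometry, so $J$ preserves $\hat{\mathfrak v}_j$. For $\mathfrak g_\alpha\subset\mathfrak v_j$, (3.2) then gives $Ty_\alpha=\alpha(T)y_\alpha$ for all $T$. As $|y_\alpha|$ is constant, $y_\alpha=0$. This completes the induction.

It remains to split $Q$. By (3.3), $\Phi$ is a Riemannian submersion with horizontal distribution $J\hat{\mathfrak z}$, and the vertical distribution is $J$-invariant. The horizontal distribution is the kernel of the closed form $\Omega|_Q$. Hence it is integrable, and its leaves are totally geodesic. Horizontal flows preserve $\Omega|_Q$ and thus the volume form of the fibres, so the fibres are minimal.

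Along a horizontal geodesic $\gamma$, the shape operator $C$ of the fibres satisfies
$$C'+C^2+R(\cdot,\dot\gamma)\dot\gamma=0$$
on the vertical space. Since $\operatorname{tr}C=0$ and $Q$ has non-negative curvature, taking traces gives $C=0$. Both distributions are therefore parallel, and de Rham's theorem gives $Q=Q_1\times Q_2$, with $\Phi$ a local isometry on $Q_1$.

The form $\Omega|_Q$ comes from an almost Kähler form $\Omega_2$ on $Q_2$. For the symmetric space $Q_2$ the right side of (2.6) is non-positive, so $\Omega_2$ is Kähler. Finally, $\Omega$ and $d\vartheta+\Omega_2$ are $N$-invariant and agree along $Q$, so they are equal. □

For any standard structure, $Q_1$ is the universal cover of a component of $\prod(\mathbb R\times S_j)$. The uniqueness of the de Rham decomposition of $Q$ then gives condition (c). Thus *standard structures exist if and only if* (c) *holds*.

## 4. A criterion for homogeneity

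**Proposition 2.** *A formal structure for which $F(1)$ is null is the jet of an almost Kähler structure on $M$ invariant under a connected transitive subgroup of $G$.*

*Proof.* In this proof, elements of $\mathcal A$ are evaluated as power series on the given formal structure. Our aim is to show that $\{\mathcal A,\mathcal A\}=0$.

The holomorphic functions $q_{ab}=\{z_a,z_b\}$ vanish at $1$, because $F(1)$ is null. Suppose that they do not all vanish as power series, and let $\nu\ge1$ be their least order of vanishing. By (2.3), for $\kappa\in\mathfrak k$ each $\kappa q_{ab}$ is an $\mathcal O$-linear combination of these functions. So $w_{q_{ab}}$ has order $\ge\nu$. By (2.6), so does each $q_{ab}(e_c)$. Thus all first derivatives of $q_{ab}$ have order $\ge\nu$, and every $q_{ab}$ has order $\ge\nu+1$. This is a contradiction. Together with (2.4), we obtain $\{\mathcal A_0,\mathcal A_0\}=0$.

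Now let $l\ge1$ and assume that $\{\mathcal A_a,\mathcal A_b\}=0$ for $a+b\le l-1$. By (2.3),
$$\{Xu,u'\}=-\{u,Xu'\}\qquad(u\in\mathcal A_a,\ u'\in\mathcal A_b,\ a+b=l-1).\tag{4.1}$$
Let $f,f'\in\mathcal O$ and $I=(a_1,\dots,a_l)$. The coefficients of the frame lie in $\mathcal A_0$, so they behave as constants when paired with $f$ or $\bar f'$. Applying (4.1) $l$ times, we get
$$\{\bar f',f_I\}=(-1)^l\{\bar f'(e_{a_l},\dots,e_{a_1}),f\}=0,$$
since $\bar f'(e_{a_l},\dots,e_{a_1})\in\mathcal A_{l-1}$ by the conjugate of Lemma 2(a). Hence $\{\bar f',\mathcal H_l\}=0$ and, by conjugation, $\{f',\overline{f_I}\}=0$. Lemma 2(b) and (c) now give
$$0=\Big\{\bar f',\Big\{f',\sum_I|f_I|^2\Big\}\Big\}=\sum_I\big\{\bar f',\overline{f_I}\,\{f',f_I\}\big\}=\sum_I\big|\{f',f_I\}\big|^2.$$
So $\{f',f_I\}=0$ as well, and $\{\mathcal A_0,\mathcal A_l\}=0$. By (4.1), $\{\mathcal A_a,\mathcal A_b\}=0$ for $a+b=l$. This proves that $\{\mathcal A,\mathcal A\}=0$.

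We pass from the jet to a group, as in the theory of infinitesimally homogeneous spaces ([18]). Put
$$\mathfrak h=\{X\in\mathfrak g\mid(Xu)(1)=0\text{ for all }u\in\mathcal A\}.$$
This is a subalgebra, because $\mathcal A$ is stable under $\mathfrak g$. Its $B$-orthogonal space is spanned by the gradients at $1$ of the real elements of $\mathcal A$, so it is isotropic. Since $B$ is positive definite on $\mathfrak p$,
$$(\mathfrak h+\mathfrak k)^\perp=\mathfrak h^\perp\cap\mathfrak p=0.$$
Thus the connected subgroup $H$ with Lie algebra $\mathfrak h$ has an open orbit through $o$. This orbit is complete, so it is all of $M$.

The stabilizer of $o$ in $H$ is connected because $M$ is simply connected, and its Lie algebra $\mathfrak h\cap\mathfrak k$ preserves $F(1)$. Hence $F(1)$ extends to an $H$-invariant orthogonal almost complex structure on $M$. Let $F'$ be the corresponding map.

The enveloping algebra of $\mathfrak g$ is spanned by the products $X_1\cdots X_i\kappa_1\cdots\kappa_j$ with $X_a\in\mathfrak h$ and $\kappa_b\in\mathfrak k$. For $\varphi\in\mathcal A_0$, equivariance shows that $\kappa_1\cdots\kappa_j\varphi$ is given by the same function on $O$ for $F$ and for $F'$. If $i\ge1$, applying $X_1\cdots X_i$ to it gives $0$ at $1$ in both cases. So $F$ and $F'$ have the same jet. In particular, the 2-form of $F'$ is closed at $o$, and hence everywhere. □

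*Proof of Theorem 3.* Move the given point to $o$. By Propositions 2 and 1, $J$ has the same infinite jet at $o$ as a homogeneous standard structure. The 2-form of an almost Kähler structure is harmonic, and hence real analytic on $M$. So the two structures agree on the connected domain of $J$. □

## 5. Degeneration

For $w\in\mathfrak k^{\mathbb C}$ we write $e^{w}$ for $\exp(\operatorname{ad}w)$.

**Lemma 4.** *Let $f\in\mathcal O$, and let $V(t)$ be an integral curve in $O$ of the vector field*
$$V\mapsto\tfrac{d}{d\tau}\big|_{\tau=0}\,e^{-\tau w_f(V)}V.$$
*Every formal structure with value $V(0)$ extends to a curve of formal structures with values $V(t)$, along which $du/dt=\{f+\bar f,u\}$ for all $u\in\mathcal A$.*

*Proof.* By Lemmas 1 and 2, the real derivation $D=\{f+\bar f,\cdot\}$ preserves every $\mathcal A_l$. By (2.4), it acts on $\mathcal A_0$ as the given vector field.

Fix $l$, and let $\mathbf u$ be the list of real and imaginary parts of the derivatives of the coordinates $z$ of orders $1,\dots,l$. Then
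$$Dz=a(z),\qquad D\mathbf u=b(z,\mathbf u)$$
with $a$ and $b$ real analytic. Solve the corresponding ordinary differential equation, with the given formal structure as initial value. Along the solution, a function $p(z,\mathbf u)$ which is polynomial in $\mathbf u$ and analytic in $z$ has Taylor series $\sum t^i(D^ip)(1)/i!$. Hence every relation $p=0$ which holds in $\mathcal A$ persists along the solution, and the solutions for different $l$ are compatible.

In particular, the relations in Lemma 2(a) and (b) persist. They bound $\mathbf u$ by a continuous function of $z$, so the solution exists as long as $V(t)$ does. The commutation relations among derivatives persist, so the solutions define an infinite jet for each $t$. The equations (2.2) and all their derivatives persist, so this jet lies in $\mathcal J$. □

**Lemma 5.** *Let $V\in\Sigma$ and $w\in W(V)$. Then $e^{tw}V\in\Sigma$ for all $t\in\mathbb R$. If $B(w,w)\ne0$ and $e^{tw}V\to V'$ as $t\to+\infty$ or $t\to-\infty$, then $V'\in\Sigma$ and $\dim W(V')<\dim W(V)$.*

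*Proof.* Choose $\xi\in\Lambda^2V$ whose bracket is $-w$. For $t\in\mathbb C$, $e^{-tw}\xi$ is a covector at $c(t)=e^{-tw}V$ whose bracket is again $-w$. In particular $w\in W(c(t))$.

If $c'(0)=0$, the curve is constant. Otherwise it is embedded near $t=0$, and there is a holomorphic function $f$ near $V$ with $df=e^{-tw}\xi$ along $c$. Then $w_f=w$ along $c$, and Lemma 4 gives $c(t)\in\Sigma$ for small real $t$. Thus $\{t\in\mathbb R\mid c(t)\in\Sigma\}$ is open. It is also closed, so it is all of $\mathbb R$.

A limit $V'$ lies in the closed set $\Sigma$ and is fixed by the flow, so $w$ preserves $V'$. The rank of the bracket on $\Lambda^2c(t)$ is constant, hence $\dim W(V')\le\dim W(V)$. If equality held, then $W(e^{tw}V)$ would converge to $W(V')$, and $w$ would lie in $W(V')$. Then (2.1) would give $B(w,w)=0$. □

The limits in Lemma 5 exist after $w$ is multiplied by a suitable non-zero complex number. Indeed, we can arrange that distinct eigenvalues of $w$ on $\Lambda^n\mathfrak p^{\mathbb C}$ have distinct real parts. Decompose a generator $\psi$ of $\Lambda^nV$ into generalized eigenvectors. As $t\to\pm\infty$, the line of $e^{tw}\psi$ converges to an eigenline. Its eigenvalue has the largest, respectively smallest, real part among those occurring in $\psi$.

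*Proof of Theorem 1.* Assume (a), so that $\Sigma\neq\emptyset$. Choose $V\in\Sigma$ with $\dim W(V)$ least. By Lemma 5 and the preceding paragraph, $B(w,w)=0$ for all $w\in W(V)$, so $V$ is null. Proposition 2 gives (b), and Proposition 1 then gives (c). Clearly (b) implies (a), and the Example shows that (c) implies (a). □

## 6. Strict structures and the list of spaces

*Proof of Theorem 2.* A parallel complex structure is $K$-invariant. It therefore preserves the tangent space $\mathfrak p_i$ of each de Rham factor, and on an irreducible non-flat factor there are at most two possibilities for it.

If some factor of $M_-$ is not Hermitian, every standard structure is thus strict. If some factor is Hermitian of rank $\rho\ge2$, its cascade consists of $\rho$ roots of multiplicity one. The $2^\rho$ choices of the corresponding $y_j$ give distinct structures on this factor, so one of them is strict.

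Now suppose that all factors of $M_-$ are complex hyperbolic. The space $\mathbb{CH}^l$ has one cascade root, of multiplicity one, and by Proposition 1 its Kähler form is $\pm d\vartheta$. Hence all standard structures on $M$ are Kähler. By Propositions 1 and 2 and (2.1), every null $V\in\Sigma$ has $W(V)=0$.

Assume that a strict local structure exists. By (2.6), some $V\in\Sigma$ has $W(V)\ne0$. Among these, choose $V$ with $\dim W(V)$ least. It is not null. So there is $w\in W(V)$ with $B(w,w)\ne0$ for which the limits $V_\pm=\lim_{t\to\pm\infty}e^{tw}V$ exist. By Lemma 5 and minimality, $W(V_\pm)=0$. Thus $V_\pm$ are $K$-invariant, and $\mathfrak k^{\mathbb C}$ acts on $\Lambda^nV_\pm$ by characters $\chi_\pm$.

We have $\chi_+\ne\chi_-$. Otherwise only one eigenvalue of $w$ would occur in $\Lambda^nV$, and the semisimple part $w_s\in\mathfrak k^{\mathbb C}$ would preserve $V$. Then (2.1) would give $0=B(w_s,w)=B(w,w)$.

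Let $\ell_\pm$ be linear forms on $\Lambda^n\mathfrak p^{\mathbb C}$ given by Hermitian projection to the lines $\Lambda^nV_\pm$. They transform by $\chi_\pm$. They do not vanish on $\Lambda^nV$, since $e^{tw}V\to V_\pm$. On the set $\{\ell_+\ell_-\neq0\}\subset\mathcal Z$, consider the local holomorphic function $f=\log(\ell_+/\ell_-)$. Then $w_f$ is a constant $\lambda\ne0$, and $i\lambda$ lies in the centre of $\mathfrak k$.

The function $\varphi=f+\bar f$ is single-valued and $K$-invariant. Put $X=\operatorname{grad}\varphi\in\mathfrak p$, and define a symmetric operator $h$ on $\mathfrak p$ by $B(hY,Y')=\varphi(Y,Y')$. By Lemma 1,
$$|X|^2=2B(\lambda,\lambda),\qquad B(he_a,\bar e_b)=-B([\lambda,e_a],\bar e_b).\tag{6.1}$$
If $B(\lambda,\lambda)=0$, then $X$ and $h$ vanish identically. Applying (6.1) at $e^{tw}V$ and letting $t\to\infty$, we would find $[\lambda,V_+]=0$, and hence $\lambda=0$. Therefore $B(\lambda,\lambda)>0$.

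By Lemma 4 there is a curve of formal structures with values $V(t)=e^{-t\lambda}V$, $t\in\mathbb R$. Differentiating the constant $\{\varphi,\varphi\}$ once and twice by (2.3), we find that along this curve
$$\dot X=0,\qquad hX=0,\qquad\dot h+h^2=(\operatorname{ad}X)^2.\tag{6.2}$$
Here we used $\operatorname{grad}(Y\varphi)=hY+[Y,X]$ for $Y\in\mathfrak p$. The operator $h(t)$ is bounded, since an eigenvalue of sufficiently large modulus would blow up in finite positive or negative time.

The eigenvalues of $\lambda$ are real, so $V(t)$ has a limit $V_\infty$ as $t\to\infty$. By Lemma 5 and minimality, $V_\infty$ is $K$-invariant, so its complex structure $J_\infty$ preserves each $\mathfrak p_i$. Write $h=h_1+h_2$, where $h_1$ commutes and $h_2$ anticommutes with $J_\infty$. By (6.1), $h_1$ converges to a symmetric operator $L$ with $L^2=(\operatorname{ad}\lambda)^2$.

Take the trace over $\mathfrak p_i$ of the last equation in (6.2), and average in $t$. The cross terms between $h_1$ and $h_2$ have trace zero, so
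$$\lim_{T\to\infty}\frac1T\int_0^T\big\|h_2|_{\mathfrak p_i}\big\|^2dt=\operatorname{tr}_{\mathfrak p_i}\big((\operatorname{ad}X)^2-(\operatorname{ad}\lambda)^2\big)=\frac{c_i}2\,\delta_i,\tag{6.3}$$
where $\delta_i=|X_i|^2-2B(\lambda_i,\lambda_i)$, and $c_i=0$ on the flat factor. The last equality uses that $\lambda$ centralizes $\mathfrak k$.

For a non-compact factor, (6.3) gives $\delta_i\ge0$. For the other factors, $\delta_i\ge0$ because $B(\lambda_i,\lambda_i)\le0$. But $\sum\delta_i=0$ by (6.1), so every $\delta_i$ vanishes. By (6.3), $h(t)\to L$ along some sequence. Hence $LX=0$, and so $[\lambda,X]=0$.

Choose $i$ with $B(\lambda_i,\lambda_i)>0$. Then $X_i\ne0$ because $\delta_i=0$, while $\operatorname{ad}\lambda_i$ is invertible on $\mathfrak p_i^{\mathbb C}$ by Schur's lemma. This contradiction completes the proof. □

The number $d$ is additive over the irreducible factors of $M_-$, and the spheres are collected factor by factor. The cascade has $[(r+1)/2]$ roots for $A_r$, $2[r/2]$ for $D_r$, $4$ for $E_6$, and $r$ for every other irreducible system. All of them have maximal length, except for one short root in $G_2$ and in $B_r$ with $r$ odd. The multiplicities in [8, Chapter X] then give the following table.

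| Isometry algebra | $d$ | Spheres with $m_j\ge3$ |
|---|---|---|
| $\mathfrak{sl}(l,\mathbb R)$ | $[(l-1)/2]$ | none |
| $\mathfrak{su}^*(2l)$ | $[(l-1)/2]$ | $(S^3)^{[l/2]}$ |
| $\mathfrak{so}(p,p)$, $p\ge3$ odd | $1$ | none |
| $\mathfrak{so}(p,p+2)$, $p$ odd | $-1$ | none |
| $\mathfrak{so}(p,q)$, $p$ odd, $q\ge p+3$ | $0$ | $S^{q-p-1}$ |
| $\mathfrak{sp}(p,q)$, $p\le q$ | $0$ | $(S^2)^p$ |
| $\mathfrak e_{6(6)}$ | $2$ | none |
| $\mathfrak e_{6(-26)}$ | $1$ | $S^7$ |
| $\mathfrak f_{4(-20)}$ | $0$ | $S^6$ |
| other non-complex simple algebras | $0$ | none |
| $\mathfrak{sl}(l,\mathbb C)$ | $0$ ($l$ odd), $-1$ ($l$ even) | none |
| $\mathfrak{so}(2r,\mathbb C)$, $r\ge3$ odd | $2-r$ | none |
| $\mathfrak e_6^{\mathbb C}$ | $-2$ | none |
| other complex simple algebras | $-r$ | none |

The Corollary follows by selecting the even-dimensional spaces with $d\ge0$ and no spheres.

*Remark 1.* For $\mathbb H^m$ with $m\ge2$ we have $s=1$ and $m_1=m-1$. So an open subset of $\mathbb H^m\times\mathbb R^{2n-m}$ admits a strict structure exactly when $m=3$. Thus the conclusion of [13] holds for all local strict structures.

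*Remark 2.* Existence can depend on the relative scales of the factors. If $\mathbb H^{m+1}$ has curvature $-1$ and $m\ge3$, then $\mathbb H^{m+1}\times S^{m-1}$ admits a local almost Kähler structure exactly when the sphere has radius $1$. This is the conformally flat case; compare the conformally flat examples in [5].

*Remark 3.* Theorems 1 and 2 classify the spaces, and Theorem 3 classifies the structures which are null at some point. We have not determined whether a space with strict standard structures can also carry non-standard ones.

## References

1. Apostolov, V. and Drăghici, T., *The curvature and the integrability of almost-Kähler manifolds: a survey*, Fields Inst. Commun. **35** (2003), 25–53.
2. Apostolov, V., Drăghici, T. and Moroianu, A., *A splitting theorem for Kähler manifolds whose Ricci tensors have constant eigenvalues*, Internat. J. Math. **12** (2001), 769–789.
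3. Armstrong, J., *An ansatz for almost-Kähler, Einstein 4-manifolds*, J. Reine Angew. Math. **542** (2002), 53–84.
4. Besse, A. L., *Einstein Manifolds*, Springer-Verlag, Berlin, 1987.
5. Catalano, D., Defever, F., Deszcz, R., Hotloś, M. and Olszak, Z., *A note on almost Kähler manifolds*, Abh. Math. Sem. Univ. Hamburg **69** (1999), 59–65.
6. Goldberg, S. I., *Integrability of almost Kaehler manifolds*, Proc. Amer. Math. Soc. **21** (1969), 96–100.
7. Gray, A., *Curvature identities for Hermitian and almost Hermitian manifolds*, Tôhoku Math. J. **28** (1976), 601–612.
8. Helgason, S., *Differential Geometry, Lie Groups, and Symmetric Spaces*, Academic Press, New York, 1978.
9. Kaplan, A. and Subils, M., *Heisenberg algebras from division algebras and parabolic subalgebras of simple Lie algebras*, J. Lie Theory **28** (2018), 561–575.
10. Kostant, B., *The cascade of orthogonal roots and the coadjoint structure of the nilradical of a Borel subgroup of a semisimple Lie group*, Mosc. Math. J. **12** (2012), 605–620.
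11. Murakoshi, N., Oguro, T. and Sekigawa, K., *Four-dimensional almost Kähler locally symmetric spaces*, Differential Geom. Appl. **6** (1996), 237–244.
12. Nagy, P.-A., *Torsion in almost Kähler geometry*, arXiv:math/0301069.
13. Oguro, T., *Examples of non-Kähler, almost Kähler symmetric spaces*, C. R. Math. Rep. Acad. Sci. Canada **18** (1996), 243–246.
14. Oguro, T. and Sekigawa, K., *Non-existence of almost Kähler structure on hyperbolic spaces of dimension $2n(\ge4)$*, Math. Ann. **300** (1994), 317–329.
15. Oguro, T. and Sekigawa, K., *Almost Kähler structures on the Riemannian product of a 3-dimensional hyperbolic space and a real line*, Tsukuba J. Math. **20** (1996), 151–161.
16. Olszak, Z., *A note on almost Kähler manifolds*, Bull. Acad. Polon. Sci. **26** (1978), 139–141.
17. Sekigawa, K., *On some compact Einstein almost Kähler manifolds*, J. Math. Soc. Japan **39** (1987), 677–684.
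18. Singer, I. M., *Infinitesimally homogeneous spaces*, Comm. Pure Appl. Math. **13** (1960), 685–697.
19. Vinberg, È. B., *The Morozov–Borel theorem for real Lie groups*, Soviet Math. Dokl. **2** (1961), 1416–1419.
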